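# Linear-Size ReLU Networks for Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large a ReLU network must be to return the median of $n$ numbers, or any other order statistic, with a guarantee that holds on every input. We prove that $O(n)$ neurons and nonzero weights suffice to reach any prescribed accuracy uniformly on the unit cube, with a constant that does not depend on the accuracy. This size is optimal, and it improves on the $O(n\log n)$ size of sorting and selection networks. The main tool is a continuous compaction of sparse vectors, steered by quantiles that are iterated along a tower of expander graphs. We also give a version that is exact on all of $\mathbb R^n$. It has size $O(n\log^* n)$ for the median, and linear size for every rank below $n$ divided by a fixed iterate of the logarithm.

## 1 Introduction

ReLU networks represent exactly the continuous piecewise-linear functions (Arora et al., 2018), but the size they need is known for few of these functions. Order statistics are a basic test case. They underlie robust aggregation, top-$k$ pooling and the calibration of prediction sets, and an ordinary program computes them in linear time (Blum et al., 1973). Such a program repeatedly discards inputs and copies the survivors into a shorter array. This step is discontinuous, so a network cannot imitate it directly.

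In this work, we ask whether networks can reach linear size nonetheless. Formally, let $x_{(1)}\ge\dots\ge x_{(n)}$ be the sorted coordinates of $x$. Given a rank $k$ and an accuracy $\varepsilon$, we want a network $F$ such that

$$\sup_{x\in[0,1]^n}|F(x)-x_{(k)}|\le\varepsilon, \tag{1}$$

and whose size does not depend on $\varepsilon$. Sorting networks achieve this with size $O(n\log n)$. The recent construction of Dutta et al. (2026) has linearly many neurons, but its guarantee is an average over uniformly random inputs.

**Contributions.** We construct networks of size $O(n)$ that satisfy (1) for every $k$ and $\varepsilon$, and we show that this order is optimal. The key step is to distribute the nonzero entries of a sparse vector among bins of constant capacity, continuously and at linear cost. We do so with an *iterated-quantile potential*: the vertices of an expander summarize their neighbors by a few quantiles, and the operation is repeated on smaller and smaller quotients of the graph. We then use the same tool for exact computation. There we obtain size $O(n\log^* n)$ for all ranks and $O(n)$ for moderately small ranks. Whether the median can be computed exactly with size $O(n)$ remains open.

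## 2 Background and Related Work

### 2.1 Networks, Lists and Expanders

A *network* is a sequence of neurons. Each neuron applies $t\mapsto t_+=\max(t,0)$ to an affine function of the inputs and of earlier neurons, so skip connections are allowed. The outputs are affine functions of the inputs and neurons. The *size* is the number of neurons plus the number of nonzero weights.

We describe networks by programs made of maxima, minima and affine combinations of two numbers, as Hertrich and Sering (2024) do. Storing each number $t$ as $t_+-(-t)_+$, every such operation costs $O(1)$. In particular, $\ell$ numbers can be sorted with size $O(\ell\log^2(2\ell))$ (Batcher, 1968). Logarithms are in base two, and all implicit constants are absolute.

For a list $a$ of nonnegative numbers, a threshold $\theta\ge0$ and an integer $q\ge1$, we write

$$N_a(\theta)=\#\{i:a_i>\theta\},\qquad Q_q(a)=(a_{(q)},a_{(2q)},a_{(3q)},\dots).$$

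Thus $Q_q(a)$ is a list of evenly spaced quantiles of $a$. We have

$$N_{Q_q(a)}=\lfloor N_a/q\rfloor,\qquad \Sigma a:=\sum_i a_i=\int_0^\infty N_a(\theta)\,d\theta. \tag{2}$$

Concatenation, written $\sqcup$, adds counting functions. The entrywise maximum of sorted lists of equal length takes the maximum of their counting functions.

The next lemma is a variant of the summary of Munro and Paterson (1980). It is proved in Appendix A.1.

**Lemma 2.1.** *For all integers $m,\ell\ge1$, there are an integer $q\ge m/\ell$ and a network of size $O((m+\ell)\log^2(2\ell))$ with the following property. It maps each list $a$ of $m$ nonnegative numbers to a list $\tilde a$ of $\ell$ numbers, each an entry of $a$ or zero, such that*

$$0\le N_a-qN_{\tilde a}\le 8m/\ell.$$

A graph $G$ is a *$g$-lift* of $G'$ if there is a $g$-to-one map $\pi$ from the vertices of $G$ onto those of $G'$ that sends the neighbors of each vertex $v$ bijectively onto the neighbors of $\pi v$. Expanding towers of lifts were constructed by Bilu and Linial (2006). We use the following version.

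**Theorem 2.2** (Marcus et al., 2015)**.** *For every $b\ge3$, there are $b$-regular bipartite graphs $\Gamma_0=K_{b,b},\Gamma_1,\dots$, each a 2-lift of the preceding one, with the following property. Apart from the simple eigenvalues $\pm b$, all their adjacency eigenvalues have modulus at most $2\sqrt{b-1}$.*

### 2.2 Related Work on Selection

Sorting networks of size $O(n\log n)$ (Ajtai et al., 1983) compute every order statistic. To our knowledge, this is the best bound in the literature for the median under (1) with a size independent of $\varepsilon$. Jimbo and Maruoka (1996) improve its constant for selection. Rearranging the inputs cannot improve its order, because separating the $k$ largest inputs from the others takes at least $(n-k)\lceil\log(k+1)\rceil$ comparators (Alekseev, 1969).

The closest work is that of Dutta et al. (2026), which follows the study of the maximum by Safran et al. (2024). They approximate the median with constant depth and linear width, with an error that is exponentially small under the uniform distribution. Our networks are deeper and use skip connections. In exchange, they have linearly many weights, their accuracy is arbitrary, and no input is excluded.

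Our constructions borrow from several lines of work:

- The prune-and-search strategy is that of Blum et al. (1973).
- Passes of increasing precision, leading to a $\log^*$ factor, appear in read-only selection (Frederickson, 1987).
- Routing sparse requests through an expander goes back to Feldman et al. (1988) and Pippenger (1996). Asharov et al. (2021) use it to build Boolean compaction circuits with a $\mathrm{poly}(\log^* n)$ overhead.
- Passing a residual to coarser graphs is the principle of multigrid methods (Brandt, 1977).

The difficulty here is that the routing must be both continuous in the data and computed within linear size.

## 3 Iterated Quantiles for Selection

### 3.1 Setup and Objective

Consider a nonnegative vector $z$ of length $m$ with few nonzero entries. We place its entries on the edges of a regular graph and treat the vertices as bins. We want each nonzero entry to be held in full by one of its endpoints, while each vertex holds only a small fraction of its edges. A fixed assignment of edges to vertices fails, since the support of $z$ may contain all the edges assigned to some vertex.

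We fix the following constants, which we have not optimized:

$$R=512,\qquad g=4R^2=2^{20},\qquad b=16gR^2,\qquad \rho=1/(2b^2g).$$

For $m\ge b^2$, let $\Gamma_i$ be the first graph of Theorem 2.2 with $m'\ge m$ edges. Then $m'<2m$, and we pad $z$ with zeros. Set $T=\lfloor i/20\rfloor$ and $G_t=\Gamma_{i-20t}$ for $0\le t\le T$. Each $G_t$ with $t<T$ is a $g$-lift of $G_{t+1}$, through a map that we always denote by $\pi$. The last graph $G_T$ has at most $bg$ vertices.

### 3.2 Main Contribution: IQ-Select

Our assignment sends each entry toward the endpoint of lower potential. We therefore need a potential for which every vertex is much higher than most of its neighbors, unless both values vanish.

**Definition 3.1** (Iterated-quantile potential)**.** For a vertex $v$ of $G_0$, let $A_0(v)$ be the list whose only entry is $\max_{e\ni v}z_e$. For a vertex $w$ of $G_{t+1}$, define the entrywise maximum

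$$A_{t+1}(w)=\max_{v\in\pi^{-1}(w)}Q_{b/R}\Big(\bigsqcup_{u\sim v}A_t(u)\Big). \tag{3}$$

For a vertex $v$ of $G_T$, let $D_T(v)$ consist of $2^T$ zeros. For $t=T-1,\dots,0$ and $v$ in $G_t$, split the list

$$A_t(v)\sqcup Q_2\big(D_{t+1}(\pi v)\big) \tag{4}$$

into its $2^t$ largest entries $D_t(v)$ and the remaining entries $E_t(v)$. The potential of a vertex $v$ of $G_0$ is

$$\varphi_v=\Sigma D_0(v)+\sum_{t<T}2^{-t}\,\Sigma E_t(\pi^tv).$$

In words, (3) takes quantiles of the neighbors' quantiles on a shrinking graph, and (4) brings the result back to $G_0$. The list $A_t(v)$ has length $R^t$, while the graph has shrunk by a factor $g^t$, so the total cost is linear. For an edge $e=\{u,v\}$, we define the share of $v$ as

$$z_{e\to v}=\min\big(z_e,\,(2\varphi_u-\varphi_v)_+\big).$$

**Proposition 3.2.** *All shares are computed by a network of size $O(m)$. If $z$ has at most $\rho m$ nonzero entries, then:*

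1. *$\max(z_{e\to u},z_{e\to v})=z_e$ for every edge $e=\{u,v\}$;*
2. *every vertex has at most $b/32$ nonzero shares.*

The proof is given in Appendix A.2. The proposition makes no assumption on the magnitudes of the entries, which is what makes exact computation possible in Section 4.

An entry may be held by both of its endpoints. To avoid counting it twice, we attach a mass to each value and divide this mass among the copies. The resulting procedure, IQ-Select, is outlined below.

> **Algorithm 1: IQ-Select**
>
> **Input:** the values $x_1,\dots,x_n$, each with mass $1/n$.
>
> **While** the list is longer than a fixed constant:
> 1. Compute a constant number of pivots with Lemma 2.1.
> 2. Use the mass above each pivot to bracket the target by an interval with few entries.
> 3. Move the mass outside this interval to its two ends.
> 4. Use Proposition 3.2 to pack the entries into a list at most half as long.
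>
> **Output:** the weighted quantile of the last list, corrected by one pass over $x$.

**Theorem 3.3.** *For every $1\le k\le n$ and $\varepsilon\in(0,1)$, there is a network $F$ of size $O(n)$, with weights of magnitude $O(n^2/\varepsilon)$, such that*

$$x_{(k)}\le F(x)\le x_{(k)}+\varepsilon\qquad\text{for all }x\in[0,1]^n.$$

*Moreover, $F(x)=x_{(k)}$ whenever no coordinate of $x$ lies in $(x_{(k)},x_{(k)}+2\varepsilon)$.*

Theorem 3.3 is proved in Appendix A.3, where each step of Algorithm 1 is written out. The accuracy affects only the magnitude of the weights.

**Particular cases.** Let $S\subset[0,1]$ be any finite set, such as a floating-point format. If $2\varepsilon$ is smaller than the minimum gap of $S$, then $F$ is exact on all of $S^n$, ties included, and its size does not depend on $|S|$. The theorem also covers the mean of the $k$ largest inputs, that is, the empirical conditional value at risk. Indeed, $F+k^{-1}\sum_i(x_i-F)_+$ is within $\varepsilon$ of this mean.

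### 3.3 Lower Bound on the Size

A dimension count, of the kind used for the maximum by Safran et al. (2024), shows that Theorem 3.3 has the right order.

**Proposition 3.4.** *If $\varepsilon<1/6$, every network satisfying (1) has at least $n-1$ neurons.*

The proof is given in Appendix A.4. The minimal size under (1) is therefore $\Theta(n)$, uniformly in $k$ and in $\varepsilon\in(0,1/6)$.

## 4 Exact IQ-Select

The weights in Theorem 3.3 diverge as $\varepsilon\to0$, so exactness needs another argument. We call $(x^-,x^+)$ an *$s$-bracket* if $x^-\le x_{(k)}\le x^+$ and at most $s$ inputs lie strictly between $x^-$ and $x^+$. The exact version of our method refines such a bracket until it collapses to a point.

**Proposition 4.1.** *There is a constant $C_1\ge1$ with the following property. Let $s\in[1,n]$, and let $r$ be an integer such that*

$$2\le r\le\min\big(2^{(n/s)^{1/4}},\,n^{1/45}\big).$$

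*Then a network of size $O(n)$ maps $x\in\mathbb R^n$ and any $s$-bracket to a $(C_1s/r)$-bracket. If $C_1s/r\le1$, both ends of the new bracket equal $x_{(k)}$.*

The proof is given in Appendix A.5. Folding the bracket in two produces a sparse vector, which Proposition 3.2 compresses. One fold cannot distinguish the two ends of the bracket, but two slightly different folds and the sum of the clipped inputs determine all ranks approximately. Since each refinement gains a factor exponential in a power of $n/s$, very few are needed. Recall that $\log^* n$ is the number of logarithms that bring $n$ down to at most one.

**Theorem 4.2.** *Let $k'=\min(k,n+1-k)$. The function $x\mapsto x_{(k)}$ is computed exactly on $\mathbb R^n$ by a network of size*

$$O\big(n\,(1+\log^* n-\log^*(n/k'))\big).$$

Theorem 4.2 is proved in Appendix A.6. For the median, the size is $O(n\log^* n)$. It is $O(n)$, and thus optimal, when $k'\le n/\log\log n$, and likewise with any fixed number of logarithms.

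## 5 Discussion

We have shown that the worst-case approximation of an order statistic by ReLU networks takes size $\Theta(n)$ at every accuracy below $1/6$, and that exactness costs at most a further factor $\log^* n$. Selection is therefore strictly cheaper with ReLU neurons than with comparators.

Several questions remain. The first is whether the $\log^* n$ factor can be removed. Our networks also rely on skip connections, and converting them to a strictly layered form multiplies their size by up to their depth. Finally, our constants are very large, and a practical construction would require much smaller expanders.

# Appendix

## A Proofs

### A.1 Proof of Lemma 2.1

Let $q=4^J$, with $J\ge0$ minimal such that $q\ell\ge m$. Pad $a$ with zeros and cut it into $q$ lists of length $\ell$. In round $t=0,\dots,J-1$, concatenate the lists four at a time and apply $Q_2$. One list of length $2^J\ell$ remains, and we let $\tilde a$ be its image under $Q_{2^J}$.

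Give weight $2^t$ to the entries present before round $t$, and weight $q$ to those of $\tilde a$. By (2), the total weight above $\theta$ never increases. Round $t$ lowers it by at most $4^{J-t-1}2^t$, and the last step by at most $2^J(2^J-1)$. The total loss is at most $\frac32(q-\sqrt q)$. This is at most $8m/\ell$, because either $q=1$ or $q<4m/\ell$.

Round $t$ costs $O(q\ell\,2^{-t}\log^2(2^{t+3}\ell))$, and the last step obeys the same bound with $t=J$. Summing over $t$ gives the stated size. ∎

### A.2 Proof of Proposition 3.2

**Size.** Let $V_t$ be the vertex set of $G_t$. Each $v\in V_t$ sorts a bounded number of lists of length $O(R^t)$, at cost $O(R^{2t})$. Since $|V_t|=|V_0|g^{-t}$ and $g=4R^2$, level $t$ costs $O(4^{-t}m)$. The sums defining $\varphi$ are accumulated from level $T-1$ down to level $0$ within the same cost.

**The quantiles vanish at the last level.** Fix $\theta\ge0$ and set $X_t(v)=N_{A_t(v)}(\theta)$. On each graph, let $P$ be the operator that averages over neighbors, and let $\|X\|^2$ be the mean of $X^2$. By (2) and (3),

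$$X_{t+1}(w)=\max_{v\in\pi^{-1}(w)}\lfloor R\,PX_t(v)\rfloor. \tag{5}$$

We show by induction that $\|X_t\|^2\le1/(2bg)$. For $t=0$, the function $X_0$ is the indicator of at most $2\rho m$ vertices out of $2m'/b$. Hence $\|X_0\|^2\le\rho b=1/(2bg)$.

Assume the bound for $t$, and let $\bar X_t$ be the projection of $X_t$ on the functions that are constant on each side of the graph. As $X_t$ takes nonnegative integer values, its mean is at most $\|X_t\|^2$. Therefore $R\,P\bar X_t\le2R\|X_t\|^2\le1/2$. The inequality $\lfloor y\rfloor\le2(y-1/2)_+$, valid for $y\ge0$, now gives

$$\lfloor R\,PX_t\rfloor\le2R\,|P(X_t-\bar X_t)|.$$

Taking maxima over the fibers of $\pi$ multiplies the squared norm by at most $g$. By Theorem 2.2,

$$\|X_{t+1}\|^2\le g\cdot4R^2\cdot\frac4b\,\|X_t\|^2=\|X_t\|^2,$$

which completes the induction. Since $|V_T|\le bg$, we get $\sum_vX_T(v)^2\le1/2$, and so $X_T=0$.

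**An averaging inequality.** For $v\in V_0$, define

$$H_\theta(v)=\sum_{t<T}2^{-t}X_t(\pi^tv).$$

By the definition of a lift, $P(X_t\circ\pi^t)=(PX_t)\circ\pi^t$. Equation (5) and $X_T=0$ then yield

$$PH_\theta(v)\le\sum_{t<T}2^{-t}\,\frac{X_{t+1}(\pi^{t+1}v)+1}{R}\le\frac2R\big(H_\theta(v)+1\big). \tag{6}$$

**Relating $H_\theta$ to the potential.** Fix $v\in V_0$. Let $Y_t$ and $Z_t$ count the entries above $\theta$ in $D_t(\pi^tv)$ and $E_t(\pi^tv)$, respectively. By (4), we have $Y_T=0$ and

$$Y_t+Z_t=X_t(\pi^tv)+\lfloor Y_{t+1}/2\rfloor,\qquad Y_t=\min(2^t,\,Y_t+Z_t).$$

Set $\widehat H_\theta(v)=Y_0+\sum_{t<T}2^{-t}Z_t$. Multiply the first identity by $2^{-t}$ and sum over $t$. The terms $Y_t$ with $t\ge1$ cancel, and each floor loses at most $1/2$ before weighting. Thus $H_\theta-1\le\widehat H_\theta\le H_\theta$, and (6) gives

$$P\widehat H_\theta\le\frac2R\big(\widehat H_\theta+2\big). \tag{7}$$

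Let $\psi_v$ be the only entry of $D_0(v)$. If $Z_t>0$, then $Y_t=2^t$, hence $Y_{t-1}=2^{t-1}$, and so on down to $Y_0=1$. It follows that $\widehat H_\theta(v)\ge1$ for $\theta<\psi_v$, and that $\widehat H_\theta(v)=0$ for $\theta\ge\psi_v$. By (2) and (4),

$$\varphi_v=\int_0^{\psi_v}\widehat H_\theta(v)\,d\theta\ \ge\ \psi_v\ \ge\ \max_{e\ni v}z_e. \tag{8}$$

When $T=0$, the last inequality holds because $X_0=0$ for all $\theta$.

**Conclusion.** Let $e=\{u,v\}$ with $\varphi_u\ge\varphi_v$. Then $2\varphi_u-\varphi_v\ge\varphi_u\ge z_e$ by (8), so $z_{e\to v}=z_e$. This proves the first claim.

For the second claim, we count the neighbors $u$ of $v$ with $\varphi_u>\varphi_v/2$. Applying (7) at $\theta=\psi_v$ shows that at most $4b/R$ neighbors have $\psi_u>\psi_v$. For the other neighbors, (7) and (8) give

$$\sum_{u\sim v,\ \psi_u\le\psi_v}\varphi_u\le b\int_0^{\psi_v}P\widehat H_\theta(v)\,d\theta\le\frac{2b}{R}(\varphi_v+2\psi_v)\le\frac{6b}{R}\,\varphi_v.$$

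At most $12b/R$ of them satisfy $\varphi_u>\varphi_v/2$, and none does if $\varphi_v=0$. The total is at most $16b/R=b/32$. ∎

### A.3 Proof of Theorem 3.3

Write $x^*=x_{(k)}$, $\alpha=(k-1/2)/n$ and $\xi=\varepsilon/(16n^2)$. The state of Algorithm 1 is a list of $m$ values $a_i\in[0,1]$ with masses $w_i\ge0$ that sum to one. We identify it with a probability measure $\mu$, and we say that $\mu$ is *$(\delta,\beta)$-localized* if

$$\mu\big((x^*+\delta,\infty)\big)\le\alpha-\beta,\qquad \mu\big([x^*-\delta,\infty)\big)\ge\alpha+\beta. \tag{9}$$

The initial state is $(0,1/(2n))$-localized.

Suppose that $m\ge b^2$ and $\beta\ge1/(4n)$. We describe a round of size $O(m)$ that turns a $(\delta,\beta)$-localized list into a $(\delta+2\xi,\beta-2m\xi)$-localized list of length at most $m/2$.

**Step 1: pivots.** Apply Lemma 2.1 to the values $a_i$ with $\ell=8/\rho$, and call the outputs $\tau_1,\dots,\tau_\ell$. Their counting function is constant on any open subinterval of $[0,1]$ that contains no pivot. Such an interval therefore contains at most $\rho m$ of the $a_i$.

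**Step 2: bracket.** Define

$$M_j=\sum_i\min\big(w_i,\,(a_i-\tau_j)_+/\xi\big).$$

Since $w_i\le1$, we have $\mu([\tau_j+\xi,\infty))\le M_j\le\mu((\tau_j,\infty))$. Set

$$a^-=\max\Big(0,\max_j\big[\tau_j-4n(\alpha-M_j)_+\big]\Big),\qquad a^+=\min\Big(1,\min_j\big[\tau_j+4n(M_j-\alpha)_+\big]\Big).$$

If $M_j\ge\alpha$ then $a^-\ge\tau_j$, and otherwise $a^+\le\tau_j$. Hence $(a^-,a^+)$ contains no pivot.

The $j$-th term in $a^-$ is positive only if $M_j>\alpha-\beta$, which forces $\tau_j<x^*+\delta$ by (9). The $j$-th term in $a^+$ is below one only if $M_j<\alpha+\beta$, which forces $\tau_j+\xi>x^*-\delta$. Therefore

$$a^-\le x^*+\delta,\qquad a^+\ge x^*-\delta-\xi. \tag{10}$$

The argument below does not require $a^-\le a^+$.

**Step 3: moving the outer mass.** Split each mass as $w_i=w_i^0+w_i^-+w_i^+$, where

$$w_i^0=\min\Big(w_i,\frac{\min(a_i-a^-,\,a^+-a_i)_+}{\xi}\Big),\qquad w_i^-=\min\Big(w_i-w_i^0,\frac{(a^-+2\xi-a_i)_+}{\xi}\Big).$$

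We leave $w_i^0$ at $a_i$, and move $w_i^\pm$ to two new entries with values $a^\pm$. By Steps 1 and 2, at most $\rho m$ of the $w_i^0$ are nonzero.

If $w_i^->0$, then $a_i<a^-+2\xi$. If $w_i^+>0$, then $a_i>a^-+\xi$ and $w_i^0<w_i$, which together imply $a_i>a^+-\xi$. Combining these facts with (10), any mass that ends above $x^*+\delta+2\xi$ started above $x^*+\delta$. Likewise, any mass that ends below $x^*-\delta-2\xi$ started below $x^*-\delta$. The new measure is thus $(\delta+2\xi,\beta)$-localized.

**Step 4: packing.** Apply Proposition 3.2 to $z_i=\min(1,w_i^0/\xi)$, identifying indices with edges. Padding edges have value and mass zero.

The shares of a vertex $v$ sum to at most $b/32$. Lay them end to end from zero in a fixed order, so that edge $i$ occupies an interval $[c_{i,v},c'_{i,v}]$ of length $z_{i\to v}$. Give $v$ the slots $\sigma=(v,j)$ for $1\le j\le b/16$. For each edge $i$ at $v$, set

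$$o_{i,\sigma}=4\min\big(j/2-c_{i,v},\ c'_{i,v}-j/2\big)_+.$$

These quantities have two properties.

- For each slot, at most one edge has $o_{i,\sigma}>0$, because the intervals have disjoint interiors.
- If $w_i^0\ge\xi$, then $o_{i,\sigma}\ge1$ for some slot. Indeed, one of the two intervals of $i$ has length one, and its middle half contains a point $j/2$.

Each edge $i$ visits its $b/8$ slots in a fixed order. At slot $\sigma$ it deposits a mass $w_{i,\sigma}$, equal to the minimum of $o_{i,\sigma}$ and what remains of $w_i^0$. Any final remainder is moved to $a^-$. By the second property, this remainder is smaller than $\xi$.

Slot $\sigma$ becomes an entry with mass $\sum_iw_{i,\sigma}$ and value $\sum_i\min(a_i,w_{i,\sigma}/\xi)$. By the first property, this value lies in $[0,1]$. It equals the value of the depositing edge whenever the mass of the slot is at least $\xi$.

There are $(2m'/b)(b/16)<m/4$ slots. Together with $a^\pm$, they form a list of length at most $m/2$. A total mass of at most $2m\xi$ has changed position in this step, so the list is $(\delta+2\xi,\beta-2m\xi)$-localized.

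**Iteration.** We repeat rounds until $m<b^2$. The lengths sum to at most $2n$, so the total size is $O(n)$. Throughout, $\beta\ge1/(2n)-4n\xi\ge1/(4n)$, as required. At the end, $\delta\le2\xi\log n$.

On the last list, compute $a^-$ as in Step 2 with the pivots $\tau_j=a_j-\xi$, and call the result $\hat x$. The argument for (10) gives $\hat x\le x^*+\delta$. Conversely, let $a_j$ be the smallest value that is at least $x^*-\delta$. By (9), it exists and $M_j\ge\alpha$, so $\hat x\ge x^*-\delta-\xi$. Hence $|\hat x-x^*|\le\varepsilon/2$.

**Correction.** Let $c=\hat x+\varepsilon/2$, so that $c\in[x^*,x^*+\varepsilon]$, and output

$$F(x)=\max_i\min(x_i,\,2c-x_i).$$

Every term is at most $c$, and a term with $x_i=x^*$ equals $x^*$. Thus $F(x)\in[x^*,x^*+\varepsilon]$. A term with $x_i\le x^*$ or $x_i\ge x^*+2\varepsilon$ is at most $x^*$, which gives the exactness claim. All coefficients used are $O(1/\xi)$. ∎

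### A.4 Proof of Proposition 3.4

Suppose that there are at most $n-2$ neurons. The neurons and the output then read $x$ through at most $n-1$ linear forms. Let $u\ne0$ be in their common kernel, scaled so that $u_i=\|u\|_\infty=1$ for some $i$. By induction on the neurons, $F$ is invariant under translation along $u$.

Take $x_i=1/2$, with $k-1$ other coordinates equal to $5/6$ and the rest equal to $1/6$. The points $x\pm u/6$ lie in the cube, and their $k$-th largest coordinates are $2/3$ and $1/3$. Since $F$ takes the same value at both points, its error is at least $1/6$. ∎

### A.5 Proof of Proposition 4.1

We first derive an exact compression result from Proposition 3.2.

**Lemma A.1.** *For $s\in[1,n]$, a network of size $O(n)$ maps each $z\in\mathbb R_+^n$ with at most $s$ nonzero entries to two lists $a,c$ of a common length $O(s(n/s)^{2/5})$, such that $N_z=N_a-N_c$.*

*Proof.* Consider a list $z$ of length $m\ge s/\rho$ with at most $s$ nonzero entries. Let $z'$ and $z''$ collect the shares of the left and right endpoints. Since $z=\max(z',z'')$,

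$$N_z=N_{z'}+N_{z''}-N_{\min(z',z'')}.$$

Keep the $b/32$ largest entries at each vertex, using right vertices for $z''$ and left vertices for the other two vectors. This discards only zeros. We obtain three lists of length $m'/32<m/16$, each with at most $s$ nonzero entries.

Repeat this on all lists until their length is below $s/\rho$. Round $j$ costs $O((3/16)^jn)$. If $J\ge1$ rounds are performed, then $16^{J-1}\le n/s$. As $3\le16^{2/5}$, the final number of lists is $3^J\le3(n/s)^{2/5}$. It remains to concatenate the lists according to their signs and to pad with zeros. ∎

We now prove the proposition. Set

$$\Delta=x^+-x^-,\qquad h=\Delta/r,\qquad y_i=\min\big((x_i-x^-)_+,\Delta\big),\qquad N=N_y.$$

Then $y_{(k)}=x_{(k)}-x^-$. When $\Delta=0$, the network below returns the same bracket, so we assume $\Delta>0$. Identities between counting functions are meant for almost every $\theta$.

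**Step 1: two folds.** The vectors

$$y'_i=\min(y_i,\Delta-y_i),\qquad y''_i=\min(y_i,\Delta-h-y_i)_+$$

have at most $s$ nonzero entries each. Considering the cases $\theta<\Delta/2$ and $\theta>\Delta/2$ shows that, on $(0,\Delta)$,

$$N(\theta)-N(\Delta-\theta)=N_{y'}(\theta)-N_{y'}(\Delta-\theta).$$

The same holds for $y''$ with $\Delta-h$ in place of $\Delta$. Subtract the first identity, taken at $\theta+h$, from the second. For $\theta\in(0,\Delta-h)$, this gives

$$N(\theta)-N(\theta+h)=N_{y''}(\theta)-N_{y''}(\Delta-h-\theta)-N_{y'}(\theta+h)+N_{y'}(\Delta-h-\theta). \tag{11}$$

**Step 2: compression.** Let $d=n/s$ and $\ell=\lceil r^2d^{2/5}\rceil$. Apply Lemma A.1 to $y'$ and $y''$, and then Lemma 2.1 with parameter $\ell$ to the four resulting lists. Each of $N_{y'}$ and $N_{y''}$ is thereby approximated by a function $q(N_{\tilde a}-N_{\tilde c})$, with lists of length $\ell$ and a common $q$. The uniform error is $O(sd^{2/5}/\ell)=O(s/r^2)$.

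The assumptions on $r$ give $\log(2\ell)=O(d^{1/4})$ and $\ell^2=O(n)$. The cost of this step is therefore

$$O\big(n+(nd^{-3/5}+\ell)\log^2(2\ell)\big)=O(n).$$

**Step 3: recovering the counts.** For $\theta\in(0,h)$ and $0\le i<r$, let $n_i(\theta)=N(\theta+ih)$ and $\bar n=r^{-1}\sum_in_i$. The function $\bar n$ varies by at most $s/r$ on $(0,h)$. By (2), its mean is $\nu=\Sigma y/\Delta$. Hence $|\bar n-\nu|\le s/r$.

By telescoping, there are fixed integers $|\kappa_{ij}|\le r$ such that

$$n_i-\bar n=\frac1r\sum_{j=0}^{r-2}\kappa_{ij}\,(n_j-n_{j+1}).$$

Substitute (11) and the approximations of Step 2 in the right-hand side, and call the result $U_i$. For a suitable constant $C_1$,

$$|\nu+U_i(\theta)-n_i(\theta)|\le\lambda:=\frac{C_1s}{4r}. \tag{12}$$

A shifted or reflected step function is again a step function, up to a sign and an additive constant. For example, $\mathbb 1\{t>A-\theta\}=1-\mathbb 1\{A-t>\theta\}$. So $U_i$ is a fixed constant plus $(q/r)(N_a-N_c)$, where the network computes lists $a,c$ of length $O(r^2\ell)$. Clipping their entries to $[0,h]$ does not change $U_i$ on $(0,h)$.

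Sort these lists, set $a_{(0)}=c_{(0)}=h$, and extend them by zeros. The set $\{N_a=j,\ N_c=j'\}$ is an interval $I$ of length

$$|I|=\big(\min(a_{(j)},c_{(j')})-\max(a_{(j+1)},c_{(j'+1)})\big)_+.$$

On $I$, the function $U_i$ takes a value $U_I$ that depends only on $(i,j,j')$, and not on the input. The number of such triples is $O(r^5\ell^2)=O(r^9n^{4/5})=O(n)$.

**Step 4: the new bracket.** For a fixed real $t$, a network of size $O(n)$ computes

$$L(t)=\sum_I\min\Big(|I|,\ 2\big(\Sigma y+(U_I-t)\Delta\big)_+\Big),$$

where the sum runs over all triples. An interval contributes its full length if $\nu+U_I\ge t+1/2$, and nothing if $\nu+U_I\le t$. Writing $|\cdot|$ for Lebesgue measure on $(0,\Delta)$, we deduce from (12) that

$$|\{N\ge t+1/2+\lambda\}|\le L(t)\le|\{N>t-\lambda\}|. \tag{13}$$

Let $L^-=L(k-1+\lambda)$ and $L^+=L(k-1/2-\lambda)$. Since $N$ is integer-valued and $|\{N\ge k\}|=y_{(k)}$, inequality (13) gives $L^-\le y_{(k)}\le L^+$.

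As $N$ is nonincreasing, (13) also gives $|N(\theta)-(k-1/2)|<2\lambda$ for all $\theta\in(L^-,L^+)$. At most $4\lambda=C_1s/r$ of the $y_i$ therefore lie in this interval. If $4\lambda\le1$, no integer satisfies the last inequality, so $L^-=L^+$. The network returns $(x^-+L^-,\,x^-+L^+)$. ∎

### A.6 Proof of Theorem 4.2

Replacing $x$ by $-x$ if necessary, we assume $k=k'$. Subtracting $\min_ix_i$, we assume $x\ge0$. We may also assume that $n$ is large, since bounded $n$ is handled by sorting.

**An initial bracket.** In Lemma 2.1, let $k\le m$ and $\tau=\tilde a_{(\lceil k/q\rceil)}$. The two inequalities of the lemma give

$$\tau\le a_{(k)},\qquad N_a(\tau)<k+8m/\ell. \tag{14}$$

Apply (14) to $x$ with rank $k$, and to $(\max_jx_j-x_i)_i$ with rank $n+1-k$. This yields a $(1+16n/\ell)$-bracket. Let $d_0=\max(8^8,2C_1)$. Taking $\ell$ to be a large constant, we obtain an $(n/d_0)$-bracket with size $O(n)$.

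A better bracket is available when $k$ is small. Let $\ell=\lfloor\sqrt{n/k}\rfloor$, and divide the inputs into $m=\lceil n/\ell\rceil\ge k$ groups of at most $\ell$ elements. Apply (14) to the group maxima, at a total cost of $O(n)$. Then $\tau\le x_{(k)}$, and only $O(k)$ groups contain an input above $\tau$. Thus $(\tau,\max_ix_i)$ is an $O(\sqrt{nk})$-bracket.

Choosing between these constructions according to $(n,k)$, we start from an $s$-bracket with $s\ge1$ and

$$d=n/s\ge\max\big(d_0,\ c\sqrt{n/k}\big)$$

for a constant $c>0$.

**Refinement.** We apply Proposition 4.1 repeatedly, with $r=\lfloor\min(2^{d^{1/4}},n^{1/45})\rfloor$. Each application replaces $d$ by $d'=dr/C_1$, and we stop as soon as $d'\ge n$.

While $2^{d^{1/4}}\le n^{1/45}$, the bound $d\ge2C_1$ gives $d'\ge2^{d^{1/4}}$. Since $d\ge8^8$, this implies $(d')^{1/8}\ge2^{d^{1/8}}$. This phase therefore lasts at most $\log^* n-\log^*(n/k)+O(1)$ steps.

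Afterwards, $d'\ge d\,n^{1/50}$, so at most 50 further steps are needed. At the last step, $C_1s/r=n/d'\le1$, and both ends of the bracket equal $x_{(k)}$. Each step has size $O(n)$, which proves the theorem. ∎
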